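# Replica symmetry breaking in the $k$-partitioning problem with unequal shares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We divide $N$ i.i.d. numbers, with a Lipschitz density on $[0,1]$, into a fixed number $k$ of groups whose sums should be proportional to given shares. This is the problem of scheduling random jobs on machines of different speeds. For all shares we prove a Parisi formula for the exponential rates of the optimum and of the number of near-optimal partitions. For pairwise distinct shares, the near-optimal partitions are organized by a Ruelle cascade with at most $k-2$ levels, and every such cascade occurs. For almost all shares, the optimum divided by a sample-dependent scale converges to a Weibull law. Its exponent is read off from the Parisi minimizer and need not be an integer.

## 1. Introduction.

A basic task of scheduling is to distribute jobs of sizes $X_1,\dots,X_N$ among $k$ machines so that the last machine finishes as early as possible. We normalize the speeds so that $0<p_1\le\dots\le p_k$ and $\sum p_a=1$, and call them *shares*. A schedule is a Potts configuration $\sigma\in[k]^N$. With $S=\sum_nX_n$, put

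$$K_a(\sigma)=\sum_{n=1}^N X_n1_{\sigma_n=a},\qquad Y_a(\sigma)=K_a(\sigma)-p_aS. \tag{1.1}$$

The Hamiltonian is the excess of the finishing time over its ideal value:

$$H_N(\sigma)=\max_a K_a(\sigma)/p_a-S=\max_a Y_a(\sigma)/p_a. \tag{1.2}$$

Since $\sum Y_a=0$, it is a function $H(Y)$ of $Y=(Y_1,\dots,Y_{k-1})$, and $|Y_a|\le H_N$. Throughout, $k\ge2$ is fixed and the $X_n$ are independent copies of a variable $X\in[0,1]$ whose density is Lipschitz on $[0,1]$.

For equal shares this is number partitioning. Mertens [Mer] proposed that its low energies behave like independent variables, as in the *Random Energy Model* (REM); see [BME, BFM] for $k>2$. Borgs, Chayes and Pittel [BCP] proved this for $k=2$. Bovier and Kurkova [BK1] proved it for all $k$ when the groups have equal cardinalities. Without that restriction they left a conjecture, the obstacle being configurations whose vectors $Y$ are partly linearly dependent. The REM picture was later extended to other energies and models [BCMN, BK2, CF], and Pittel [Pi] bounded the threshold for perfect $k$-partitions of integers. Two unequal shares give the subset sum problem [STN]. For general speeds, heuristics were analysed in [FR].

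We show that for unequal shares these partial dependencies can dominate. Take three machines, one of them slow. Few sets of jobs fit the slow machine accurately, and those that do leave very different numbers of ways to load the other two. Most good schedules may then use one of a handful of sets on the slow machine. With more machines, this can repeat at several levels.

For $w>0$ write $u\oplus_wv=w\log(e^{u/w}+e^{v/w})$, and let $\oplus_0=\max$. For $\theta\in\mathbb R^k$ with $\theta_k=0$, and $w_1\ge\dots\ge w_{k-1}\ge0$, define

$$\Phi_k=0,\qquad \Phi_j(x)=\theta_jx\oplus_{w_j}\Phi_{j+1}(x),\qquad F(\theta,w)=\mathbb E\,\Phi_1(X)-(p\cdot\theta)\,\mathbb EX. \tag{1.3}$$

With $|w|=\sum w_j$, set

$$\kappa_*=\min\{F(\theta,w):|w|=1\}, \tag{1.4}$$

$$s(\kappa)=\min\{F(\theta,w)-\kappa|w|:w_{k-1}=1\},\qquad 0<\kappa<\kappa_*. \tag{1.5}$$

Let $\mathcal A_N(\kappa)=\{\sigma:H_N(\sigma)\le e^{-\kappa N}\}$.

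**Theorem 1.1.** *For all shares and all $0<\kappa<\kappa_*$, in probability,*

$$-\frac1N\log\min_\sigma H_N(\sigma)\to\kappa_*,\qquad \frac1N\log|\mathcal A_N(\kappa)|\to s(\kappa).$$

Each of (1.4) and (1.5) has a unique minimizer (Lemma 3.1). If it has $w_{k-1}>0$, its *Parisi parameters* are $m_j=w_{k-1}/w_j$. Let $\zeta_1<\dots<\zeta_L=1$ be their distinct values, $d_1,\dots,d_L$ their multiplicities, and $j_\ell=d_1+\dots+d_\ell$, with $j_0=0$.

The corresponding *Ruelle cascade* is a random tree of depth $L-1$. The children of a vertex of level $\ell-1$ are the points $u_\ell$ of an independent Poisson process of intensity $\zeta_\ell e^{-\zeta_\ell u}du$. A leaf has weight $e^{u_1+\dots+u_{L-1}}$. These weights are almost surely summable, and two leaves sampled from them have the same ancestor of level $\ell$ with probability $1-\zeta_\ell$ ([Ru], [Pa, Chapter 2]).

Let $Q(\sigma,\sigma')$ be the largest $j\le k-1$ such that each of the $j$ slowest machines gets the same jobs in $\sigma$ and in $\sigma'$.

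**Theorem 1.2.** *Let $p_1<\dots<p_k$ and $0<\kappa<\kappa_*$, and take the parameters of the minimizer of (1.5). Given the $X_n$, sample $\sigma^1,\sigma^2,\dots$ independently and uniformly from $\mathcal A_N(\kappa)$. Then the array $(Q(\sigma^i,\sigma^{i'}))_{i<i'}$ converges in finite-dimensional law to $(j_{\ell(i,i')})_{i<i'}$. Here $\ell(i,i')$ is the level of the last common ancestor of the $i$th and $i'$th leaves sampled from the Ruelle cascade. In particular,*

$$\mathbb P\big(Q(\sigma^1,\sigma^2)\ge j\big)\to1-m_j,\qquad 1\le j\le k-1.$$

*Moreover, there are constants $q_0<\dots<q_{k-1}$ such that $N^{-1}\#\{n:\sigma^1_n=\sigma^2_n\}-q_{Q(\sigma^1,\sigma^2)}\to0$ in probability.*

Thus the model has $L-1$ steps of replica symmetry breaking.

To describe the ground states, give each vertex of level $\ell<L$ a position $y^{(\ell)}\in\mathbb R^{d_\ell}$, by using the intensity $dy\,\zeta_\ell e^{-\zeta_\ell u}du$. Add a level $L$, on which the children of a vertex form a Poisson process on $\mathbb R^{d_L}$ of intensity $e^{u_1+\dots+u_{L-1}}dy$. Let $\mathcal R$ be the point process of all vectors $(y^{(1)},\dots,y^{(L)})\in\mathbb R^{k-1}$ read along branches. For $L=1$ it is the Poisson process of the REM picture.

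**Theorem 1.3.** *Let $p_1<\dots<p_k$, and suppose that the minimizer of (1.4) has $w_{k-1}>0$. Put*

$$\psi(x)=\Phi_1(x)-(p\cdot\theta)x,\qquad b=\tfrac12\Big(1+\sum_{\ell<L}w_{j_\ell}\Big). \tag{1.6}$$

*There are a smooth vector-valued function $\xi$ with $\mathbb E\xi(X)=0$ and a positive continuous function $\chi$ for which the following holds. Let*

$$z_N=N^{-1/2}\sum_n\xi(X_n),\qquad e_N=\chi(z_N)\,N^b\exp\Big(-\sum_n\psi(X_n)\Big).$$

*Then $\sum_\sigma\delta_{Y(\sigma)/e_N}$ converges weakly to $\mathcal R$ and is asymptotically independent of $z_N$. For some $c\in(0,\infty)$ and all $t>0$,*

$$\mathbb P\big(\min H_N>te_N\big)\to\exp\big(-c\,t^{1/w_1}\big). \tag{1.7}$$

In general, let $J$ be the last index with $w_J>0$ in the minimizer of (1.4). The *merged problem* has the shares $p_1,\dots,p_J,\sum_{a>J}p_a$; we denote its Hamiltonian by $H_N^J$. If the original shares are distinct, the merged problem satisfies the hypotheses of Theorem 1.3, with the same $w_1,\dots,w_J$ (Lemma 3.1).

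**Theorem 1.4.** *For Lebesgue-almost all shares, $\min H_N/\min H_N^J\to1$ in probability. Hence (1.7) holds for almost all shares, with the scale $e_N$ of the merged problem.*

**Theorem 1.5.** *Let $0<m_1\le\dots\le m_{k-1}=1$ be arbitrary. There are shares $p_1<\dots<p_k$ for which the minimizer of (1.4) has $w_{k-1}>0$ and these Parisi parameters. There are also distinct shares and $0<\kappa<\kappa_*$ for which the minimizer of (1.5) has these parameters. The minimizer of (1.4) is continuous in the shares.*

So every Ruelle cascade of finite depth occurs, and the ground states have the maximal depth $L=k-1$ on a non-empty open set of shares. For $k\ge3$, the exponent $1/w_1=\sum_jm_1/m_j$ takes every value in $(1,k-1]$. Independent vectors $Y(\sigma)$ would give the exponent $k-1$.

**Remark: Ties.** Equal shares give $L=1$, and Section 5 derives the Poisson limit conjectured in [BK1] as a special case. When only some of the shares coincide, we prove Theorem 1.1 but none of the finer limits.

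The main difficulty is that the model comes with no tree. Every way of merging machines gives a problem that a good schedule must also solve, and hence an entropy constraint. We prove that only one chain of these constraints can be tight, namely the one that splits off machines in order of speed. The same entropies then control all linearly dependent terms in all moments.

The moment method and the splitting of terms by rank follow [BK1]. Cascade limits are known for Derrida's generalized REM, where the tree is part of the definition [De, Ru, BK3]. Bolthausen and Kistler showed how a chain emerges in a non-hierarchical Gaussian model [BoK1], and related entropy constraints to a Parisi formula [BoK2]. Entropies of projections play a similar role for random linear codes [MRRSW].

Section 2 gives a general criterion for convergence to a cascade. Section 3 applies it, using lemmas proved in Section 4. Section 5 proves Theorems 1.4 and 1.5 and treats equal shares.

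## 2. A general convergence theorem for cascades.

Let $E_0,\dots,E_L$ be open subsets of Euclidean spaces. We consider random rooted trees in which each vertex $v$ of level $|v|=\ell$ has a *state* in $E_\ell$. Its *history* is the sequence of states from the root $o$ to $v$, an element of $\Omega_\ell=E_0\times\dots\times E_\ell$. Let $\Pi_\ell$ be the point process of histories of level $\ell$, and write $v^-$ for the parent of $v$.

In a *Poisson cascade*, the state of the root has a law $\gamma_0$. The children of a vertex with history $\omega\in\Omega_{\ell-1}$ form an independent Poisson process of intensity $\gamma_\ell(\omega,\cdot)$. We assume that these intensities have no atoms, and that $\gamma_\ell(\omega,B)$ is locally bounded in $\omega$ for compact $B$.

**Theorem 2.1.** *Consider a sequence of finite random trees. Suppose that for every finite rooted tree $T$ of depth at most $L$ and every $\Gamma\in C_c(\prod_{v\in T}E_{|v|})$,*

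$$\mathbb E\sum\Gamma(\text{states})\to\int\Gamma\ \gamma_0(de_o)\prod_{v\ne o}\gamma_{|v|}(\omega_{v^-},de_v), \tag{2.1}$$

*where the sum is over injective embeddings of $T$ preserving the root and the parent relation. Then $(\Pi_0,\dots,\Pi_L)$ converges in law, for the vague topology, to the corresponding processes of the Poisson cascade.*

*Proof.* By the formula for Poisson factorial moments, applied level by level, the right side of (2.1) is the same expectation for the cascade. Take $\Gamma_i\in C_c(\Omega_{\ell_i})$ and expand $\mathbb E\prod_i\Pi_{\ell_i}(\Gamma_i)$ as a sum over tuples of vertices. Grouping the tuples by the tree they span gives finitely many expressions (2.1). So all mixed moments converge.

In the cascade, $|\Pi_\ell(\Gamma)|$ is dominated by a multiple of a generation size of a Galton–Watson tree with Poisson offspring. It therefore has all exponential moments, and the method of moments applies. ◇

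The limiting processes are simple, and a history contains the histories of the ancestors. Hence the genealogy of the vertices in a compact window converges as well.

The next lemma is a form of the standard invariance property of Ruelle cascades.

**Lemma 2.2.** *Consider a cascade of depth $n$ with states $(y,u,z)$, root state $z_0$, and intensities $dy\,\zeta_\ell e^{-\zeta_\ell u}du\,\nu_\ell(z_{\ell-1},dz_\ell)$. The coordinate $y$ may be absent. Given a function $c_n\ge0$, put*

$$c_{\ell-1}(z)=\Big(\int c_\ell(z')^{\zeta_\ell}\,\nu_\ell(z,dz')\Big)^{1/\zeta_\ell}.$$

*Suppose that these functions are finite and that $c_0>0$. Delete the vertices with $c_\ell(z_\ell)=0$, and let $\tilde u_\ell=u_\ell+\log c_\ell(z_\ell)-\log c_{\ell-1}(z_{\ell-1})$. Then the states $(y,\tilde u)$ form a cascade with intensities $dy\,\zeta_\ell e^{-\zeta_\ell u}du$, independent of $z_0$, and*

$$c_n(z_n)e^{u_1+\dots+u_n}=c_0(z_0)e^{\tilde u_1+\dots+\tilde u_n}.$$

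*Proof.* By the mapping theorem, the intensity of $(y,\tilde u_\ell)$ is $dy\,\zeta_\ell e^{-\zeta_\ell u}du$ times $\int(c_\ell/c_{\ell-1})^{\zeta_\ell}d\nu_\ell=1$. By induction from the leaves, the law of the transformed subtree below a vertex does not depend on its $z$. The last identity telescopes. ◇

## 3. Application to number partitioning.

**Kernels and entropies.** A *kernel* is a smooth family $\mu(\cdot|x)$, $x\in[0,1]$, of strictly positive probabilities on $[k]$. It is *balanced* if $\mathbb E[X\mu(a|X)]=p_a\mathbb EX$ for all $a$. Let $A$ have the conditional law $\mu(\cdot|X)$.

For a partition $\pi$ of $[k]$, let $\pi(a)$ be the block of $a$, and let $r(\pi)$ be the number of blocks minus one. We write $\pi\preceq\pi'$ if $\pi'$ refines $\pi$. Given $\kappa$, set

$$i_\pi(x,a)=-\log\mu(\pi(a)|x),\qquad h(\pi)=\mathbb E\,i_\pi(X,A),\qquad f(\pi)=h(\pi)-\kappa\,r(\pi).$$

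Let $\pi_j$ have the blocks $\{1\},\dots,\{j\},\{j+1,\dots,k\}$.

If $w_{k-1}>0$, the *kernel of $(\theta,w)$* is defined by

$$\frac{\mu(j|x)}{\mu(\ge j|x)}=e^{(\theta_jx-\Phi_j(x))/w_j},\qquad \frac{\mu(>j|x)}{\mu(\ge j|x)}=e^{(\Phi_{j+1}(x)-\Phi_j(x))/w_j}. \tag{3.1}$$

Put $\lambda_j=w_j-w_{j+1}$, with $w_k=0$. The sum $\sum_jw_j(i_{\pi_j}-i_{\pi_{j-1}})$ telescopes, which gives

$$\sum_{j=1}^{k-1}\lambda_j\,i_{\pi_j}(x,a)=\Phi_1(x)-\theta_ax. \tag{3.2}$$

**Lemma 3.1.** *The minima (1.4) and (1.5) are positive, and each is attained at a unique point. Put $\kappa=\kappa_*$ in the case of (1.4).*

*(i) If the minimizer has $w_{k-1}>0$, its kernel is balanced and $f(\pi_j)\ge0$ for all $j$. Equality holds if $j\le k-2$ and $\lambda_j>0$. The value $f(\pi_{k-1})$ is $0$ for (1.4) and $s(\kappa)$ for (1.5).*

*(ii) The minimizer of (1.4) has $\theta_a=0$ for $a>J$, and its first $J$ coordinates give the minimizer for the merged problem.*

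**Lemma 3.2.** *In Lemma 3.1(i), $f(\pi)>0$ for every partition other than $\pi_0,\dots,\pi_{k-1}$.*

For a smooth $\psi>0$ with $\mathbb E\psi(X)=\kappa$, and $b\in\mathbb R$, put

$$\epsilon=N^be^{-\sum_n\psi(X_n)},\qquad I_\pi(\sigma)=\sum_ni_\pi(X_n,\sigma_n)+r(\pi)\log\epsilon. \tag{3.3}$$

Then $\epsilon$ is exponentially small, uniformly in the $X_n$. The quantity $I_\pi(\sigma)$ depends on $\sigma$ only through the *$\pi$-assignment* $\pi\sigma=(\pi(\sigma_n))_n$.

**Lemma 3.3.** *Let the $X_n\in[0,1]$ be independent with uniformly bounded densities. Let $\mathbf Y$ consist of $r$ linearly independent linear forms in them, with coefficients in a fixed finite set. There are $r$ indices, called pivots, such that given all other $X_n$, the expectation of $\epsilon^{-r}1_{|\mathbf Y|\le\Lambda\epsilon}$ is at most a constant $C(\Lambda)$ independent of $N$.*

If $S\ge1$, a $\pi_j$-assignment with $|Y_1|,\dots,|Y_j|\le\Lambda\epsilon$ has no empty block, so these $j$ forms are independent. Draw the assignment from $\mu$, condition on it, and apply Lemma 3.3. For any kernel this gives

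$$\mathbb E\sum_{\pi_j\text{-assignments}}e^{-I_{\pi_j}}\,1\{S\ge1,\ |Y_1|,\dots,|Y_j|\le\Lambda\epsilon\}\le C. \tag{3.4}$$

So with high probability the sum is at most $N$, and all these assignments have $I_{\pi_j}\ge-\log N$.

**The setting.** We use one moment computation in four situations.

* **(A)** That of Theorem 1.2, with the kernel of the minimizer, $\psi\equiv\kappa$ and $b=0$.
* **(B)** That of Theorem 1.3, with the kernel of the minimizer, $\kappa=\kappa_*$, and $\psi,b$ from (1.6).
* **(C)** Arbitrary shares, a balanced kernel with $f(\pi)>0$ for all $\pi\ne\pi_0$, $\psi\equiv\kappa$, $b=0$, and a single level.
* **(D)** The merged problem is in situation (B), with $J<k-1$. Its kernel is extended to a balanced kernel on $[k]$ with $f(\pi)>0$ whenever $\pi\not\preceq\pi_J$. One level is added to those of the merged problem.

In each case we have levels $0=j_0<\dots<j_L=k-1$, with $d_\ell=j_\ell-j_{\ell-1}$. Put $J=k-1$ in (A)–(C), and let

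$$\mathcal J=\{1\le j<J:f(\pi_j)=0\}.$$

Then $f(\pi)>0$ unless $\pi=\pi_j$ with $j\in\mathcal J\cup\{0,J\}$. Level $\ell$ is *sparse* if $f(\pi_{j_\ell})=0$. All levels are sparse, except the last one in (A), (C) and (D).

Let $W(x,a)\in\mathbb R^D$ have the coordinates

$$x(1_{a=j}-p_j)\quad(j\le k-1),\qquad i_{\pi_j}(x,a)-j\psi(x)\quad(j\in\mathcal J).$$

We call them the *load* and *information* coordinates of index $j$. Note that $\mathbb EW(X,A)=0$. If a nontrivial linear combination of the coordinates has largest index $j$, then its values at $a=j$ and $a=k$ differ by

$$\alpha x+\beta\log\frac{\mu(>j|x)}{\mu(j|x)},\qquad(\alpha,\beta)\ne0, \tag{3.5}$$

where $\beta=0$ unless $j\in\mathcal J$.

*This function is not constant on any interval.* Indeed, for $j\in\mathcal J$ the logarithm is $(\Phi_{j+1}(x)-\theta_jx)/w_j$. Balance and $p_J<\sum_{a>J}p_a$ give $\theta_J<0$. So $\Phi_J$ is strictly convex, and hence so is $\Phi_{j+1}$.

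An *assignment of level $\ell$* is a $\pi_{j_\ell}$-assignment $\tau$. The jobs in its last block are *left over*. Assignments form a tree under coarsening. Let $D_\ell=d_\ell+1_{j_\ell\in\mathcal J}$, and define

$$G_\ell(\tau)=I_{\pi_{j_\ell}}(\tau)-\tfrac12(D_1+\dots+D_\ell)\log N,$$

$$z(\tau)=N^{-1/2}\sum_n\mathbb E\big[W(X,A)\,\big|\,X=X_n,\ A\in\tau_n\big].$$

We call $z(\tau)$ the *mark* of $\tau$. Writing $\mu$ also for the product of the laws $\mu(\cdot|X_n)$, we have

$$e^{G_{\ell-1}(\tau^-)-G_\ell(\tau)}=N^{D_\ell/2}\epsilon^{-d_\ell}\mu(\tau|\tau^-). \tag{3.6}$$

The *state* of $\tau$ is $(y,G_\ell,z)$, where $y=(Y_j/\epsilon)_{j_{\ell-1}<j\le j_\ell}$, and $G_\ell$ is omitted if $j_\ell\notin\mathcal J$. We use the state spaces $E_0=\mathbb R^D$ and $E_\ell=\mathbb R^{D_\ell}\times O_\ell$. Here $O_\ell$ is the set of marks whose information coordinates with $j_{\ell-1}<j<j_\ell$ are all positive.

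In (A), (B) and (D), let $M$ be the level with $j_M=J$. Summing (3.2) over the jobs gives

$$\sum_{\ell\le M}\lambda_{j_\ell}G_\ell=\lambda_J\,\Xi_N-\theta\cdot Y, \tag{3.7}$$

where $\Xi_N$ depends only on the $X_n$. In (B) and (D), the choice (1.6) makes $\Xi_N=0$. Thus on every sparse level, $G_\ell$ is a continuous function of the history, up to a locally uniform error $o(1)$.

Let $Z_0,\dots,Z_L$ be the centred Gaussian martingale with the covariances of $\mathbb E[W(X,A)|X,\pi_{j_\ell}(A)]$. By (3.5), the coordinates of $Z_\ell-Z_{\ell-1}$ with index in $(j_{\ell-1},j_\ell]$ are jointly nondegenerate. Let $P_\ell$ project onto the load coordinates with these indices and, if $j_\ell\in\mathcal J$, the information coordinate of index $j_\ell$. Let $\varphi_\ell(z)$ be the density of $P_\ell Z_\ell$ at $0$ given $Z_{\ell-1}=z$, and set

$$\nu_\ell(z,dz')=\varphi_\ell(z)\,\mathbb P(Z_\ell\in dz'\mid Z_{\ell-1}=z,\ P_\ell Z_\ell=0).$$

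This kernel is bounded and weakly continuous in $z$. It gives positive mass to $O_\ell$ and none to its boundary. Let $\nu_\ell^+$ be its restriction to $O_\ell$.

Call $\tau$ *typical* if $S\ge1$ and $I_\pi(\tau)\ge Nf(\pi)-N^{2/3}$ for all $\pi\preceq\pi_{j_\ell}$.

For a finite rooted tree $T$, a *$T$-family* consists of assignments $\sigma^v$ of level $|v|$, each extending that of the parent, with siblings distinct. Let $\mathbb P_T$ be the law under which the $X_n$ are drawn first, and then each $\sigma^v$ is drawn independently from $\mu(\cdot|\sigma^{v^-})$. Under this law the rows $(X_n,(\sigma_n^v)_v)$ are i.i.d.

A *cell* is a possible value of $(\sigma^v_n)_v$. Fix a small $\delta>0$, and let $\mathcal E$ be the event that the frequency of every cell is within $\delta$ of its probability. Its complement is exponentially unlikely.

**Proposition 3.4.** *(i) For $\Gamma\in C_c(\prod_{v\in T}E_{|v|})$,*

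$$\mathbb E\sum_{\text{typical }T\text{-families}}\Gamma\prod_{v\ne o}e^{G(\sigma^{v^-})-G(\sigma^v)}\ \to\ \int\Gamma\ \mathbb P(Z_0\in dz_o)\prod_{v\ne o}dy_v\,dg_v\,\nu_{|v|}(z_{v^-},dz_v), \tag{3.8}$$

*where $dg_v$ is absent if $j_{|v|}\notin\mathcal J$. The families outside $\mathcal E$ contribute $o(1)$.*

*(ii) If $T$ is a path, (3.8) holds for all bounded continuous $\Gamma$ with compact support in the variables $y,g$, the marks ranging over all of $\mathbb R^D$. Atypical assignments with $S\ge1$ would contribute $o(1)$. The expectation, with these included, is bounded uniformly under translations of $\Gamma$ in the variables $g$.*

**Informal arguments.** By (3.6), the left side is a rescaled probability under $\mathbb P_T$. On $\mathcal E$, a local limit theorem evaluates it. If the forms of a new assignment are partly dependent on earlier forms, each dependency gains a factor $\epsilon^{-1}$. But some coarsening $\pi$ of the new assignment is then determined, and this costs its entropy. The net factor is at most about $e^{-I_\pi}$, which Lemma 3.2 makes small off the chain.

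The proof uses two more lemmas. The first extends [BK1, Lemma 3.2], which goes back to Koch and Piasko, to trees. Order $T$ breadth first. Let $V_v\subset\mathbb R^N$ be the span of the block indicators of the assignments preceding $v$.

**Lemma 3.5.** *Suppose that all cells of the subtree preceding $v$ occur, that $\sigma^v$ has no empty block, and that its block indicators lie in $V_v$. Then $\sigma^v$ is obtained from an earlier sibling by permuting the $d_{|v|}+1$ blocks into which that sibling splits the jobs left over by $\sigma^{v^-}$.*

**Lemma 3.6.** *Put $d_T=\sum_{v\ne o}d_{|v|}$ and $D_T=\sum_{v\ne o}D_{|v|}$. Let $\Gamma$ be bounded and continuous, with compact support in $y,g$. Then $N^{D_T/2}\,\mathbb E_T[\epsilon^{-d_T}\Gamma;\mathcal E]$ converges to the right side of (3.8). It is bounded uniformly under translations in $g$.*

*Proof of Proposition 3.4.* Call a term negligible if it is smaller than every power of $N$.

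Let $c^0$ be the cell in which the job is left over at every vertex. For $j_{|v|-1}<j\le j_{|v|}$, let $c^{v,j}$ differ from $c^0$ only in that $v$ and its descendants give the job to machine $j$. Comparing these cells shows that, on $\mathcal E$, the $d_T$ forms $Y_j(\sigma^v)$ are linearly independent and siblings are distinct.

By (3.6), the families in $\mathcal E$ therefore give the expression in Lemma 3.6, apart from the typicality condition. The pivots change $S$ and each $I_\pi$ by $O(1)$. So Lemma 3.3 and Hoeffding's inequality show that the atypical part is negligible.

For a path with $S\ge1$, the forms are independent wherever $\Gamma\ne0$. By Lemma 3.3, $\mathcal E^c$ is then negligible too. This proves (ii).

It remains to bound the typical families outside $\mathcal E$ in (i). Let $v$ have level $\ell$, and let $t_v\le d_\ell$ be the dimension that $\sigma^v$ adds to $V_v$. Consider the functions $\phi$ on the blocks of $\pi_{j_\ell}$ for which $(\phi(\sigma^v_n))_n\in V_v$. They form a space of dimension $j_\ell+1-t_v$, which contains all functions of the parent's block. Let $\pi^v$ be the partition into their common level sets. Then

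$$\pi_{j_{\ell-1}}\preceq\pi^v\preceq\pi_{j_\ell},\qquad r(\pi^v)\ge j_\ell-t_v.$$

Moreover, $\pi^v(\sigma^v_n)$ is a function, the same for all $n$, of the earlier labels of job $n$. The numbers $t_v$, the partitions $\pi^v$ and these functions make up a *pattern*. The number of patterns does not depend on $N$, so we fix one.

Write

$$\epsilon^{-d_\ell}\mu(\sigma^v|\sigma^{v^-})=\epsilon^{-t_v}\mu(\sigma^v|\pi^v\sigma^v)\times\Big[\epsilon^{\,r(\pi^v)-j_\ell+t_v}\exp\big(I_{\pi_{j_{\ell-1}}}(\sigma^v)-I_{\pi^v}(\sigma^v)\big)\Big]. \tag{3.9}$$

The product of the factors $\mu(\sigma^v|\pi^v\sigma^v)$ is the probability of the family under a new law with i.i.d. rows. Under that law, each label is drawn inside the block prescribed by the pattern. Given the labels, the $X_n$ are independent with bounded densities. The forms $Y_j(\sigma^v)$ and the constant vector span all block indicators, so the forms have rank at least $\sum t_v$. By Lemma 3.3, the constraints $|Y|\le\Lambda\epsilon$ cancel the factor $\epsilon^{-\sum t_v}$. Hence any set of families with this pattern contributes at most $N^C$ times its probability under the new law, times the maximum of the product of the brackets.

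On the support of $\Gamma$ we have $I_{\pi_{j_{\ell-1}}}=O(\log N)$, since the parent's level is sparse. There are four cases.

1. If $\pi^v=\pi_{j_{\ell-1}}$, then $t_v=d_\ell$ and the bracket is $1$. Call $v$ *free*.
2. If $f(\pi^v)>0$, typicality gives $I_{\pi^v}\ge cN$.
3. If $\pi^v=\pi_j$ with $j\in\mathcal J$ and $j_{\ell-1}<j<j_\ell$, then $I_{\pi^v}\ge c\sqrt N$, because the mark lies in a compact subset of $O_\ell$.
4. If $\pi^v=\pi_{j_\ell}$ and the level is sparse, the bracket is at most $N^C\epsilon^{t_v}$. Call $v$ *copied* if $t_v=0$.

Every bracket is thus at most $N^C$, and it is negligible unless $v$ is free or copied. If all vertices are free, the new law is $\mathbb P_T$, and $\mathcal E^c$ is negligible.

Otherwise, let $v$ be the first copied vertex. The preceding subtree $T'$ has the law $\mathbb P_{T'}$, so up to a negligible term all its cells occur. By Lemma 3.5, $\sigma^v$ is a permutation of a sibling. In both assignments, the load of a block is its share times $S$, up to $O(\epsilon)$. These shares are distinct, so the permutation is the identity. But siblings in a family are distinct, so no such family exists. ◇

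**Corollary 3.7.** *In (A), (C) or (D), let $\Gamma\in C_c(\Omega_L)$. Let $\bar\Gamma=\int\Gamma\,dy\,d\nu_L$, a function on $\Omega_{L-1}$. Summing over typical assignments $\tau$ of level $L-1$ and their typical children $\sigma$, we have*

$$\mathbb E\sum_\tau\Big(\sum_\sigma e^{G_{L-1}(\tau)-G_L(\sigma)}\,\Gamma(\sigma)-\bar\Gamma(\tau)\Big)^2\to0.$$

*Proof.* Expand the square. The diagonal terms carry an extra exponentially small factor, since $f(\pi_{k-1})>0$. To the other terms apply (3.8), absorbing $e^{G_{L-1}}$ into the test function. The three resulting limits are equal and have the coefficients $1,-2,1$. ◇

**Corollary 3.8.** *In (A), (B) or (D), let $\Lambda,\eta>0$. There is a compact $\mathcal K\subset\Omega_M$ such that, for large $N$ and with probability at least $1-\eta$, all but $\eta e^{\Xi_N}$ of the assignments of level $M$ with $|Y|\le\Lambda\epsilon$ are typical and have their history in $\mathcal K$. The set $\mathcal K$ may be chosen to avoid any given closed null set of values of $Y/\epsilon$.*

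*Proof.* We consider only $S\ge1$ and assignments with $|Y|\le\Lambda\epsilon$. Let $\ell<M$. By Proposition 3.4(ii), the expected number of level $\ell$ with $(G_1,\dots,G_\ell)$ in a unit cube at $(g_1,\dots,g_\ell)$ is at most $Ce^{g_\ell}$. Fix a small $\alpha>0$ and sum over cubes. With probability at least $1-C_\alpha e^{-B}$, all assignments satisfy

$$G_\ell\ge-B-\alpha\sum_{i<\ell}|G_i|\qquad(\ell<M).$$

Put $|G|=\sum_{\ell<M}|G_\ell|$. Since the $\lambda_{j_\ell}$ are positive and $\alpha$ is small, these inequalities give $\sum_{\ell<M}\lambda_{j_\ell}G_\ell\ge c|G|-CB$. By (3.7), it follows that

$$e^{-\Xi_N}\le C_B\,e^{-c'|G|}\,e^{-G_M}.$$

Now apply Proposition 3.4(ii) to the path of length $M$, whose weight is $e^{-G_M}$. In units of $e^{\Xi_N}$, the assignments with large $|G|$ have a small expected number.

For bounded $|G|$, the same proposition discards atypical assignments and large marks. It also discards small neighbourhoods of the given null set and of the hyperplanes bounding the sets $O_\ell$. Finally, by (3.4), with high probability the information coordinates that define the sets $O_\ell$ are all at least $-o(1)$. ◇

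*Proof of Theorem 1.1.* For the upper bound, take any $\kappa>0$ and any $(\theta,w)$ with $w_{k-1}=1$. Use its kernel and $\epsilon=e^{-\kappa N}$. By (3.2) and the law of large numbers, uniformly on $\mathcal A_N(\kappa)$,

$$\sum_j\lambda_jI_{\pi_j}=N\big(F(\theta,w)-\kappa|w|\big)+o(N).$$

By (3.4), with high probability all $I_{\pi_j}\ge-\log N$. So the right side is also an upper bound for $I_{\pi_{k-1}}$. Using (3.4) once more, with $j=k-1$, we get

$$|\mathcal A_N(\kappa)|\le\exp\big(N(F(\theta,w)-\kappa|w|)+o(N)\big).$$

This gives the bound $s(\kappa)$ for $\kappa<\kappa_*$. For $\kappa>\kappa_*$, continuity and homogeneity of $F$ allow us to make the exponent negative. Then $\mathcal A_N(\kappa)$ is empty with high probability.

For the lower bound, let $\kappa<\kappa'<\kappa_*$ and use the kernel of the minimizer for $s(\kappa')$. By Lemmas 3.1 and 3.2, at the value $\kappa$ we are in situation (C), with $f(\pi_{k-1})\ge s(\kappa')$.

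Choose $\Gamma\ge0$ supported in $\{H(y)<1\}$, with $\bar\Gamma\ge1$ on a large ball of root marks. Corollary 3.7 gives $\sum_\sigma e^{-G_1}\Gamma\ge1/2$ with probability close to one. By typicality, each term is at most $e^{-Ns(\kappa')+o(N)}$. Hence $|\mathcal A_N(\kappa)|\ge e^{Ns(\kappa')-o(N)}$. The function $s$ is concave, hence continuous, and we let $\kappa'\downarrow\kappa$. In particular $\mathcal A_N(\kappa)$ is non-empty with high probability, which completes the proof of the first limit. ◇

In (A) and (B), put $u_\ell=(G_{\ell-1}-G_\ell)/\zeta_\ell$ for $\ell<L$. By Proposition 3.4 and Theorem 2.1, the typical assignments on the sparse levels converge to a Poisson cascade. Its intensity on a level $\ell<L$ is

$$e^{g_\ell-g_{\ell-1}}dy\,dg_\ell\,\nu_\ell^+=dy\ \zeta_\ell e^{-\zeta_\ell u_\ell}du_\ell\ \nu_\ell^+. \tag{3.10}$$

Summation by parts in (3.7) gives

$$G_L-G_{L-1}=\Xi_N+u_1+\dots+u_{L-1}+o(1). \tag{3.11}$$

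*Proof of Theorem 1.2.* Take a continuous cutoff $0\le\Gamma\le1$ with compact support in $\Omega_L\cap\{H(y)<1\}$. Give an assignment $\tau$ of level $L-1$ the weight $e^{-\Xi_N}\sum\Gamma(\sigma)$, summed over its typical children. By (3.11) and Corollary 3.7, these weights converge, jointly with the genealogy, to the weights $e^{u_1+\dots+u_{L-1}}\bar\Gamma$ on the cascade (3.10).

Let $\Gamma$ increase to the indicator of $\{H(y)<1\}$. By Corollary 3.8, the omitted weight becomes small in probability, uniformly for large $N$. The function $\bar\Gamma$ increases to a bounded function $c_{L-1}$ of the mark and the positions, with bounded support in the positions.

Apply Lemma 2.2, treating all positions in the history as part of $z$. The limiting weights are those of the Ruelle cascade, multiplied by $c_0(Z_0)\in(0,\infty)$. Their sum is finite and positive. Hence the genealogy of the samples converges to that of samples from the Ruelle cascade.

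With high probability two samples are distinct. By the last assertion of Proposition 3.4(i), the family they span then lies in $\mathcal E$ with high probability. If their last common ancestor has level $\ell$, this gives $Q=j_\ell$. It also gives an overlap within $O(\delta)$ of $q_{j_\ell}$, where

$$q_j=\mathbb E\Big[\mu(\le j|X)+\sum_{a>j}\frac{\mu(a|X)^2}{\mu(>j|X)}\Big].$$

These numbers increase strictly, and $\delta$ is arbitrarily small. ◇

*Proof of Theorem 1.3.* Now level $L$ is also sparse, and $\Xi_N=0$. By (3.11), its limiting intensity is $e^{u_1+\dots+u_{L-1}}dy\,\nu_L^+$. Corollary 3.8 shows that $\sum_\sigma\delta_{Y(\sigma)/\epsilon}$ converges to the process of positions of the leaves. The convergence is joint with that of the root mark, which is $z_N$ for $\xi(x)=\mathbb E[W(X,A)|X=x]$.

Let $\mathcal R_c$ be $\mathcal R$ with its last intensity multiplied by $c$. Lemma 2.2, with $c_{L-1}(z)=\nu_L(z,O_L)$, identifies the limit given $Z_0$ as $\mathcal R_{c_0(Z_0)}$. The function $c_0$ is positive and continuous.

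Dividing all positions by $t$ multiplies the intensity of level $\ell$ by $t^{d_\ell}$. For $\ell<L$, this is a shift of $u_\ell$ by $(d_\ell/\zeta_\ell)\log t$. The dilation therefore turns $\mathcal R_c$ into $\mathcal R_{ct^\beta}$, where

$$\beta=\sum_\ell d_\ell/\zeta_\ell=1/w_{k-1}.$$

The first assertion follows with $\chi=c_0^{-1/\beta}$.

The probability that $\mathcal R$ has no point in $\{H\le1\}$ lies in $(0,1)$, because the conditional mean number of such points, given the first $L-1$ levels, is finite and positive. A shift of $u_1$ shows that $\mathcal R_c$ is also $\mathcal R$ with its first intensity multiplied by $c^{\zeta_1}$. This raises void probabilities to the power $c^{\zeta_1}$. Almost surely no point lies on $\{H=t\}$, and $\beta\zeta_1=1/w_1$. This proves (1.7). ◇

## 4. Proofs of Lemmas 3.1, 3.2, 3.3, 3.5, 3.6.

*Proof of Lemma 3.1.* With $\mathsf h$ the binary entropy,

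$$u\oplus_wv=\max_{0\le q\le1}\big(qu+(1-q)v+w\,\mathsf h(q)\big).$$

So $F$ is continuous, convex and homogeneous of degree one. For $w\ne0$,

$$F>(\max_a\theta_a-p\cdot\theta)\,\mathbb EX\ge p_1\max_a|\theta_a|\,\mathbb EX.$$

Hence (1.4) is attained and positive. The same follows for (1.5) from $F\ge\kappa_*|w|$ and $F-\kappa|w|\ge(1-\kappa/\kappa_*)F$.

For $w_{k-1}>0$, differentiation gives

$$\frac{\partial F}{\partial\theta_a}=\mathbb E[X\mu(a|X)]-p_a\mathbb EX,\qquad\frac{\partial(F-\kappa|w|)}{\partial\lambda_j}=f(\pi_j).$$

The minimizer of (1.4) minimizes $F-\kappa_*|w|$ over all $\theta$ and $\lambda\ge0$. So in both cases (i) follows from the first-order conditions and Euler's identity $F-\kappa|w|=\sum\lambda_jf(\pi_j)$.

For (ii), note that $\Phi_{J+1}(x)=\bar\theta x$, with $\bar\theta=\max_{a>J}\theta_a$. Raise all $\theta_a$ with $a>J$ to $\bar\theta$, and then subtract $\bar\theta$ from every coordinate. This lowers $F$ unless these $\theta_a$ were all zero. When they are zero, $F$ is the functional of the merged problem.

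For uniqueness we use Gibbs' inequality. By (3.2), every kernel $\mu'$, with entropies $h'$ and balanced for shares $p'$, satisfies

$$\sum_j\lambda_jh'(\pi_j)+(p'\cdot\theta)\,\mathbb EX\le\mathbb E\,\Phi_1(X). \tag{4.1}$$

Equality holds exactly when $\mu'=\mu$ almost surely.

Take two minimizers, with last positive indices $J\le J'$, and merge the machines beyond $J$ in both kernels. Apply (4.1) to the parameters of the first and the kernel of the second. By (i),

$$F(\theta,w)-\kappa|w|\ge\sum_j\lambda_jf'(\pi_j)\ge F(\theta,w)-\kappa|w|.$$

So the kernels agree almost surely, and by analyticity on all of $[0,1]$. The functions $(\Phi_{j+1}(x)-\theta_jx)/w_j$, $j\le J$, are thus the same for both minimizers.

For the first minimizer, $\Phi_{j+1}(0)>0$ exactly when $j<J$, and likewise for the second. So $J=J'$. Going down from $j=J$, these functions determine $(\theta,w)/w_J$. The normalization then fixes $w_J$. ◇

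*Proof of Lemma 3.2.* Call $j$ a *break* if $j\in\{0,k-1\}$ or $\lambda_j>0$. Call $\pi$ *tight* if $f(\pi)=0$.

*Step 1.* Let $i<j$ be consecutive breaks, and let $w=w_{i+1}=\dots=w_j$. We claim that

$$\mu(i+1|x)\le\dots\le\mu(j|x)\le\mu(>j|x)\qquad\text{for all }x.$$

These masses are proportional to $e^{\theta_{i+1}x/w},\dots,e^{\theta_jx/w},e^{\Phi_{j+1}(x)/w}$. Balance and the order of the shares give $\theta_{i+1}\le\dots\le\theta_j$. With $\bar\theta=\max_{a>j}\theta_a$, monotonicity of $\oplus_w$ in $w$ gives

$$\bar\theta x\le\Phi_{j+1}(x)\le\bar\theta x+w\log(k-j).$$

If $\bar\theta<\theta_j$, then $\mu(>j|x)<(k-j)\mu(j|x)$ for $x>0$. Balance would give $\sum_{a>j}p_a<(k-j)p_j$, which is false. So $\bar\theta\ge\theta_j$, and the claim follows.

A partition with $\pi_i\preceq\pi\preceq\pi_j$ collects these masses into groups. Any $n$ groups weigh at least as much as the $n$ smallest masses. So the grouping given by $\pi_{r(\pi)}$ majorizes that given by $\pi$. Entropy is Schur concave, and therefore $f(\pi)\ge f(\pi_{r(\pi)})$. In particular, this holds for every $\pi$ comparable with all tight $\pi_j$.

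*Step 2.* Given $\pi$ and $j$, suppose that $n$ blocks of $\pi$ meet $R=\{j+1,\dots,k\}$. Let $\pi^-$ merge them into one block $B$, and let $\pi^+$ be the common refinement of $\pi$ and $\pi_j$. Then $r(\pi^-)=r(\pi)-n+1$ and $r(\pi^+)=j+n-1$. It follows that

$$f(\pi)+f(\pi_j)-f(\pi^-)-f(\pi^+)\ge0, \tag{4.2}$$

since the left side is the mutual information of $\pi(A)$ and $\pi_j(A)$ given $\pi^-(A)$ and $X$. The inequality is strict if $n\ge2$ and $B\ne R$. Indeed, a singleton of $\pi_j$ inside $B$ then misses a block of $\pi$ inside $B$.

*Step 3.* Suppose that $f$ takes a negative value. Among the partitions with $f<0$, choose $\pi$ comparable with as many tight $\pi_j$ as possible. By Step 1, it is incomparable with some tight $\pi_j$. By (4.2), one of $\pi^\pm$ has $f<0$. That partition is comparable with $\pi_j$ and with every $\pi_i$ comparable with $\pi$. This contradicts the choice of $\pi$, so $f\ge0$.

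Finally, let $\pi$ be a tight partition outside the chain, with $r(\pi)$ minimal. Suppose that it is incomparable with a tight $\pi_j$. Then $n\ge2$, and (4.2) forces $B=R$ and $f(\pi^-)=0$. By minimality, $\pi^-$ belongs to the chain. It has the block $R$, of size at least two, so $\pi^-=\pi_j$. This contradicts incomparability.

Thus $\pi$ is comparable with all tight $\pi_j$. By Step 1, $\pi_{r(\pi)}$ is tight. It is therefore comparable with $\pi$, and hence equal to it, a contradiction. ◇

*Proof of Lemma 3.3.* Choose $r$ indices giving an invertible minor. Only finitely many minors are possible, so the conditional density of $\mathbf Y$ is bounded. As the pivots vary, $\epsilon$ changes by a bounded factor. ◇

*Proof of Lemma 3.5.* Let $e$ be the indicator of one of the $d_{|v|}+1$ new blocks of $\sigma^v$. Write

$$e=\alpha+\sum_{v'}\ \sum_{j_{|v'|-1}<j\le j_{|v'|}}\alpha_{v',j}\,1_{\sigma^{v'}=j},$$

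where $v'\ne o$ runs over the earlier vertices.

Suppose that $v'$ is neither an ancestor nor a sibling of $v$. Since the order is breadth first, neither of $v'$ and $v^-$ descends from the other. Take a cell $c^{v^-,i}$, and the cell obtained from it by also giving the job to $j$ at $v'$. The indicator $e$ vanishes on both, so $\alpha_{v',j}=0$.

On the jobs left over by $\sigma^{v^-}$, $e$ is therefore a sum of functions of the individual labels of the earlier siblings. These labels range over a full product set. Two nonconstant summands would produce at least three values. As $e$ takes exactly two values there, it depends on exactly one sibling.

Non-empty blocks depending on different siblings would intersect. So all the new blocks depend on the same sibling. They are $d_{|v|}+1$ disjoint non-empty unions of its $d_{|v|}+1$ new blocks, which proves the lemma. ◇

*Proof of Lemma 3.6.* By the usual approximation for weak convergence, we may assume that $\Gamma$ is Lipschitz. Let $\mathbf Y$ collect the $d_T$ forms.

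*Step 1: removing the random scale.* Condition on labels in $\mathcal E$, choose pivots, and condition on the other $X_n$. Let $X^0$ be obtained by solving $\mathbf Y=0$ for the pivots. The actual pivots differ from those of $X^0$ by a bounded linear function of $\mathbf Y$.

Let $\eta=N^{-D_T-1}$, so that $\epsilon\le\eta$ for large $N$. Each pivot of $X^0$ has a bounded density given the labels, because it involves, with coefficient $-1$, a non-pivot from the same cell. So the probability that some pivot of $X^0$ is within $C\eta$ of $\{0,1\}$ is $O(\eta)$. By Lemma 3.3, this event contributes $O(\eta)$.

Outside this event, either some pivot of $X^0$ lies outside $[0,1]$ and the contribution vanishes, or all lie inside. In the second case, the density of $\mathbf Y$, $\log\epsilon$, the $G$'s and the marks vary by $O(\eta)$ on the range of integration. The conditional expectation of $\epsilon^{-d_T}\Gamma$ is then

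$$(\text{density of }\mathbf Y\text{ at }0)\int\Gamma\big(y,G(X^0),z(X^0)\big)\,dy+O(\eta).$$

The same calculation applies with $\eta$ in place of $\epsilon$ in the prefactor and in $\mathbf Y/\epsilon$. We may therefore make this replacement. We may then drop $\mathcal E$, whose complement is exponentially unlikely.

*Step 2: Fourier inversion.* The $G$'s that belong to the states are centred sums of i.i.d. variables, up to deterministic shifts $O(\log N)$. Let $\phi(t,u,s)$ be the characteristic function of one row. Here $t$ is dual to $\mathbf Y$, $u$ is dual to these sums, and $s$ is dual to $\sqrt N$ times the marks.

We claim that $|\phi(t,u,0)|$ is bounded away from $1$ when $u$ is bounded and $(t,u)$ is bounded away from $0$. If $|\phi(t,u,0)|=1$, the phase in each cell is constant on an interval where $X$ has positive density. Take a deepest $v$ with a nonzero coefficient, and the largest index $j$ involved at $v$. The phases in $c^{v,j}$ and $c^0$ differ by a function (3.5), which is a contradiction. As $|t|\to\infty$, the coefficient of $x$ contributed by $t$ is at least $c|t|$ in absolute value in one of these cells. The contribution of that cell tends to zero by the Riemann–Lebesgue lemma, uniformly for bounded $u$. The claim follows by compactness.

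Now take a test function $\Gamma_0(y,g)e^{is\cdot z}$, where $\Gamma_0$ is integrable and has a compactly supported Fourier transform. With $a_N=O(\log N)$, the normalized expectation equals

$$\frac{N^{D_T/2}}{(2\pi)^{D_T}}\int\hat\Gamma_0(\eta t,u)\,e^{iu\cdot a_N}\,\phi(t,u,s/\sqrt N)^N\,dt\,du.$$

The domain has polynomial volume, and $\phi$ is Lipschitz in $s$. By the claim, the part away from the origin is exponentially small. Near the origin, the integrand is bounded by $Ce^{-cN(|t|^2+|u|^2)}$, because the claim also implies a nondegenerate covariance.

Rescale by $\sqrt N$ and use dominated convergence. The limit is the product of three factors: $\int\Gamma_0$, the Gaussian density of $(P_{|v|}z_v)_v$ at $0$, and the conditional characteristic function of the Gaussian marks. The increments $z_v-z_{v^-}$ are martingale differences in the breadth-first order, so their Gaussian limits are independent. The limit therefore factorizes as in (3.8).

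Finally, fix a strictly positive $\Gamma_0$ and multiply it by characters in $(y,g)$. Lévy's continuity theorem gives weak convergence of the measures weighted by $\Gamma_0$, and hence the limit for $\Gamma$. This is the classical device for local limit theorems [Br, Chapter 10]. Translation in $g$ does not change the modulus of the Fourier integrand, which gives the uniform bound. ◇

## 5. The dependence on the shares.

*Proof of Theorem 1.4.* Let the shares be distinct and $J<k-1$, and let $\mu$ be the kernel of the merged minimizer. For parameters $(\theta',w')$ indexed by the machines beyond $J$, put

$$F'(\theta',w')=\mathbb E\big[\mu(>J|X)\,\Phi'_{J+1}(X)\big]-\mathbb EX\sum_{a>J}p_a\theta'_a,\qquad\kappa_*'=\min_{|w'|=1}F'.$$

Up to a constant factor, $F'$ is the functional (1.3) for these machines, with the density reweighted by $\mu(>J|\cdot)$. At the minimizer, the derivative of $F-\kappa_*|w|$ in the direction $(\theta',w')$ is $F'-\kappa_*|w'|$. Hence $\kappa_*'\ge\kappa_*$.

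The inequality is strict for almost all shares. To see this, fix $J$ and $p_1,\dots,p_J$. By Lemma 3.1, this fixes $\mu$ and $\kappa_*$. The function $\kappa_*'$ of the remaining shares is concave, with supergradient $-\theta'\,\mathbb EX$, where $\theta'$ is the minimizer. For distinct shares, balance gives $\theta'\ne0$, while $\theta'_k=0$. So the level set $\{\kappa_*'=\kappa_*\}$ lies in the boundary of a convex set and is null. Fubini's theorem gives the assertion.

Assume now that $\kappa_*<\kappa'<\kappa_*'$. Extend $\mu$ using the kernel that minimizes $F'-\kappa'|w'|$ under $w'_{k-1}=1$. The extension is balanced. By Lemmas 3.1 and 3.2, it has $f(\pi)>0$ for every proper refinement of $\pi_J$. By (4.2), $f(\pi)>0$ for all $\pi\not\preceq\pi_J$. We are in situation (D).

Always $H\ge H^J$, with equality when the leftover load is split in proportion to the shares. By Theorem 1.3, $\min H_N^J/\epsilon$ is tight in $(0,\infty)$. By Corollary 3.8, with probability close to one the optimal merged assignment is typical and has its history in a compact set $\mathcal K$.

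Given $\eta>0$, choose $\Gamma\ge0$ supported in $\{H(y)<H^J(y)+\eta\}$, with $\bar\Gamma\ge1$ on $\mathcal K$. By Corollary 3.7, with high probability every typical assignment with history in $\mathcal K$ has a child with $\Gamma>0$. So $\min H_N\le\min H^J_N+\eta\epsilon$ with probability close to one. ◇

*Proof of Theorem 1.5.* Fix $w_j=1/m_j$, and let $\theta_1,\dots,\theta_{k-1}$ range over $[-B,0]$. Write

$$\Delta_j=h(\pi_j)-h(\pi_{j-1})=\mathbb E\big[\mu(\ge j|X)\,\mathsf h(\rho_j(X))\big],\qquad\rho_j(x)=\frac1{1+e^{(\Phi_{j+1}(x)-\theta_jx)/w_j}}.$$

Here $0\le\Phi_{j+1}\le w_j\log(k-j)$. So $\rho_j\le1/2$ and $\mu(\ge j|x)\ge2^{-k}$.

On the face $\theta_j=0$ we have $\rho_j\ge1/k$, and hence $\Delta_j\ge c:=2^{-k}\mathsf h(1/k)$. On the face $\theta_j=-B$, $\Delta_j$ tends uniformly to $0$ as $B\to\infty$. By the Poincaré–Miranda theorem, we can therefore prescribe any values

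$$0<\Delta_1\le\dots\le\Delta_{k-1}<c.$$

Define $p$ so that the resulting kernel is balanced. We show that $p$ is strictly increasing.

Since $\theta_{k-1}<0$, we have $p_{k-1}<p_k$. For $j\le k-2$, let $\mu'$ exchange the machines $j$ and $j+1$. The function $t\mapsto t\,\mathsf h(a/t)$ is strictly increasing, so

$$\Delta_j'>\Delta_{j+1}\ge\Delta_j.$$

Suppose that $\theta_j\ge\theta_{j+1}$. Then

$$\frac{\mu(j|x)}{\mu(>j|x)}=e^{-(\Phi_{j+1}-\theta_jx)/w_j}\ge e^{-(\Phi_{j+1}-\theta_{j+1}x)/w_{j+1}}=\frac{\mu(j+1|x)}{\mu(>j|x)}.$$

Since $\rho_j\le1/2$, this gives $\Delta_j'\le\Delta_j$, a contradiction. So $\theta_j<\theta_{j+1}$.

The exchange increases $h(\pi_j)$ and preserves the other $h(\pi_i)$. By the strict form of (4.1), it decreases $p\cdot\theta$. Thus $(p_{j+1}-p_j)(\theta_{j+1}-\theta_j)>0$, and $p_j<p_{j+1}$.

First prescribe all $\Delta_j=\kappa$, with $\kappa$ small. The convex homogeneous function $F-\kappa|w|$ has zero gradient at $(\theta,w)$, so its minimum is $0$. Hence $\kappa_*=\kappa$, and $(\theta,w)/|w|$ minimizes (1.4).

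Next prescribe $\Delta_{k-1}=2\kappa$ and all other $\Delta_j=\kappa$. Then $(\theta,w)$ minimizes $F-\kappa|w|$ on $\{w_{k-1}=1\}$. Convexity gives $F(\theta',w')\ge\kappa|w'|+\kappa w'_{k-1}$ everywhere, so $\kappa\le\kappa_*$. If equality held, the minimizer of (1.4) would have $w_{k-1}=0$, and adding it to $(\theta,w)$ would give a second minimizer. The uniqueness argument of Lemma 3.1 uses only the first-order conditions and excludes this. So $\kappa<\kappa_*$.

Continuity in $p$ follows from uniqueness, joint continuity of $F$, and the locally uniform bound on $\theta$ in the proof of Lemma 3.1. ◇

We end with the unrestricted problem of [BK1].

**Corollary 5.1.** *Let all shares be $1/k$, and label the groups of each partition so that $K_1\ge\dots\ge K_k$. The point process of the vectors*

$$\frac{k^{(N+k/2-1)/(k-1)}}{\sqrt{2\pi N\,\mathbb EX^2}}\,\big(K_1-K_2,\dots,K_{k-1}-K_k\big)$$

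*converges weakly to the Poisson process on $\mathbb R_+^{k-1}$ with Lebesgue intensity.*

*Proof.* For $\theta=0$ and constant $w$, the kernel is uniform and the $\Delta_j$ decrease strictly. So this is the minimizer of (1.4), with $L=1$, $\mathcal J=\emptyset$, $Z_0=0$ and $\epsilon=\sqrt N\,k^{-N/(k-1)}$.

Distinctness of the shares was used only in (3.5) for $j\in\mathcal J$, and to exclude permuted siblings. Restricting the states to the chamber $y_1>\dots>y_k$ also excludes permuted siblings. Corollary 3.8 disposes of the walls of the chamber.

The limit is therefore Poisson on the chamber, with intensity $\varphi_1(0)=k^{k/2}(2\pi\mathbb EX^2)^{-(k-1)/2}$. Passing to consecutive differences has Jacobian $k$. ◇

For uniform $X$, labelling each partition uniformly at random gives Conjecture 5.1 in the arXiv version of [BK1], with the intensity multiplied by $(2^{k-1}/k)^{1/2}$. This factor comes from the determinant of the covariance of the consecutive differences.
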